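# ISHIKAWA ITERATIONS FOR EQUILIBRIUM AND FIXED POINT PROBLEMS WITHOUT A COMMON SOLUTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Ishikawa-type scheme of Cianciaruso, Marino and Muglia for a nonexpansive mapping $T$ and a monotone equilibrium bifunction $G$ on a Hilbert space, without assuming that $Fix(T)$ meets $EP(G)$. With a constant resolvent parameter $r$, the iterates converge strongly if $r$ lies in a certain $F_\sigma$ set, and are unbounded otherwise. Suppose that $T\neq I$ has a fixed point. We prove that, if the range of $I-T$ has empty interior, then every $F_\sigma$ subset of $]0,\infty[$ arises in this way from some $G$ with $EP(G)\neq\emptyset$. In particular, the scheme may converge precisely for rational $r$. We also characterize the mappings $T$ for which it converges for all $r$ and all such $G$, and we determine all possible sets of parameters for every metric projection.

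**Key Words and Phrases:** equilibrium problem, nonexpansive mapping, inconsistent problem, resolvent parameter, $F_\sigma$ set.

**2020 Mathematics Subject Classification:** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $T:H\to H$ is nonexpansive, with fixed point set $Fix(T)$. For a bifunction $G:H\times H\to\mathbb R$ satisfying conditions (E1)–(E4) of Section 2, put
$$EP(G)=\{x\in H: G(x,y)\ge0\ \ \forall y\in H\}.$$

Moudafi [15] used a contraction $f$ to select a fixed point of $T$, and Marino and Xu [14] added a strongly positive operator $A$. S. Takahashi and W. Takahashi [19], followed by Plubtieng and Punpaeng [17], inserted an equilibrium step into these methods. Cianciaruso, Marino and Muglia [9] then considered
$$\begin{cases}
G(u_n,y)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\forall y\in H,\\
y_n=\beta_nx_n+(1-\beta_n)Tu_n,\\
x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)y_n .
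\end{cases}\tag{1.1}$$

The theorems of [9, 17, 19] assume $Fix(T)\cap EP(G)\ne\emptyset$, and the choice of an admissible $(r_n)$ then affects neither convergence nor the limit. We ask the following question.

*If the two problems are only known to be solvable separately, for which values $r_n\equiv r$ does (1.1) converge?*

Standard arguments identify these values with the set
$$R(T,G)=\{r>0: Fix(TS_r)\neq\emptyset\},$$
where $S_r$ is the resolvent of $G$. The problem is to find out what this set can be.

For a fixed parameter, compositions of two resolvents without a common fixed point were studied by Bauschke, Combettes and Reich [4] and by Wang and Bauschke [20]. For under-relaxed cyclic projections, there are examples in which the existence of a cycle depends on the relaxation parameter [3]. Parameter-dependent fixed point sets also appear in [2], where they are in bijection with one another. The range theorem of Brézis and Haraux [7] is close to our question, but it describes the range of a sum of monotone operators only up to closure and interior.

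Let $T\ne I$ have a fixed point, and let $G$ range over the bifunctions with $EP(G)\ne\emptyset$. We prove the following.

- If $\operatorname{ran}(I-T)$ has empty interior, the sets $R(T,G)$ are exactly the $F_\sigma$ subsets of $]0,\infty[$ (Theorem 3.3).
- $R(T,G)=\,]0,\infty[$ for all $G$ if and only if $\operatorname{ran}(I-T)$ has an interior point and $Fix(T)$ meets every translate of each half-line that it contains (Theorem 3.4).
- For a metric projection there are just three possibilities: only $]0,\infty[$ occurs, only $\emptyset$ and $]0,\infty[$ occur, or all $F_\sigma$ sets occur (Theorem 3.6).
- In infinite dimensions, every $F_\sigma$ set already arises from a linear projection and a convex quadratic function (Theorem 3.7).

Finally, we show that a common solution is necessary if $(u_n)$ is to converge for all the sequences $(r_n)$ allowed in [9] (Theorem 3.8).

In finite dimensions, the half-line condition describes the continuous convex sets of Gale and Klee [12]. Ernst, Théra and Zălinescu [11] used an infinite-dimensional version of that notion to characterize attainment in constrained convex minimization. Theorem 3.4 is a non-variational counterpart of their result. Theorem 3.7 is reminiscent of the description of point spectra by $F_\sigma$ sets [16].

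## 2. Preliminary results

We write $D_\rho=\{x\in H:\|x\|\le\rho\}$. A *bifunction* always means a function $G:H\times H\to\mathbb R$ such that, for all $x,y,z\in H$:

(E1) $G(x,x)=0$;

(E2) $G(x,y)+G(y,x)\le0$;

(E3) $\limsup_{t\to0}G(tz+(1-t)x,y)\le G(x,y)$;

(E4) $G(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** ([5, 10], [9, Lemma 2.6]). *For $r>0$ and $x\in H$ there is exactly one $u=S_rx$ such that $G(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y$. The mapping $S_r$ is firmly nonexpansive, $Fix(S_r)=EP(G)$, and*
$$\|S_sy-S_rx\|\le\|y-x\|+\frac{|s-r|}{s}\|S_sy-y\|.\tag{2.1}$$

**Lemma 2.2** ([18]). *Let $(x_n)$ and $(z_n)$ be bounded, with $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n$, where $\beta_n\in[0,1]$ and $0<\liminf\beta_n\le\limsup\beta_n<1$. If $\limsup(\|z_{n+1}-z_n\|-\|x_{n+1}-x_n\|)\le0$, then $x_n-z_n\to0$.*

**Lemma 2.3** (see [13]). *A nonexpansive $W:H\to H$ has a fixed point if $x_k-Wx_k\to0$ for some bounded sequence $(x_k)$.*

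We identify set-valued operators with their graphs.

**Lemma 2.4** ([6, Chapter II]). *A monotone operator $B$ is maximal if and only if $I+rB$ is surjective for one, equivalently for every, $r>0$. Every nonempty monotone subset of $H\times D_\rho$ has a maximal monotone extension contained in $H\times D_\rho$, and such an extension has domain $H$.*

To $T$ and $G$ we attach the operators
$$M=I-T,\qquad Bx=\{b\in H: G(x,y)\ge\langle b,y-x\rangle\ \ \forall y\in H\}.$$
Nonexpansiveness of $T$ is equivalent to
$$\langle Mx-My,x-y\rangle\ge\tfrac12\|Mx-My\|^2.\tag{2.2}$$
The operator $B$ is monotone by (E2), and $EP(G)=B^{-1}0$. Moreover, $u=S_rx$ means $x-u\in rBu$. Hence
$$r\in R(T,G)\iff Fix(S_rT)\ne\emptyset\iff 0\in Mu+rBu\ \text{ for some }u.\tag{2.3}$$

For a continuous convex $g:H\to\mathbb R$, the bifunction $G_g(x,y)=g(y)-g(x)$ has $B=\partial g$. If $T=P_K$ is the projection onto a nonempty closed convex set $K$, then $M$ is the gradient of $\frac12\operatorname{dist}(\cdot,K)^2$. Thus
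$$r\in R(P_K,G_g)\iff \tfrac12\operatorname{dist}(\cdot,K)^2+rg\ \text{ has a minimizer}.\tag{2.4}$$

The next lemma uses the correspondence between operators and bifunctions studied in [1].

**Lemma 2.5.** *Every nonempty monotone set $\Gamma\subset H\times D_1$ is contained in the operator $B$ of some bifunction.*

*Proof.* Let $B'\subset H\times D_1$ be an extension given by Lemma 2.4. Its values are nonempty, convex and weakly compact. Put $G(x,y)=\max_{b\in B'x}\langle b,y-x\rangle$. Conditions (E1), (E2) and (E4) are immediate, and $B=B'$ by separation. If $x_k\to x$ and $b_k\in B'x_k$, every weak cluster point of the bounded sequence $(b_k)$ lies in $B'x$ by maximality. So $G(\cdot,y)$ is upper semicontinuous, which gives (E3). □

**Lemma 2.6.** *Let $W:H\to H$ be nonexpansive, $p\in Fix(W)$ and $e\in H$. Then $p+\mathbb R_+e\subset Fix(W)$ if and only if $\langle x-Wx,e\rangle\le0$ for all $x$.*

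*Proof.* If the inclusion holds, let $t\to\infty$ in $\langle x-Wx,x-p-te\rangle\ge0$. Conversely, for $x=p+te$ with $t\ge0$, inequality (2.2) for $W$ gives $\frac12\|x-Wx\|^2\le t\langle x-Wx,e\rangle\le0$. □

As in the method of [7], we describe the range of $M$ through the closed convex sets
$$\Lambda_m=\{v\in H:\langle v-Mx,x\rangle\le m\ \ \forall x\in H\},\qquad m\ge0.$$

**Lemma 2.7.** *We have $Ma\in\Lambda_m$ whenever $\|a\|^2\le2m$. The range of $M$ has an interior point if and only if some $\Lambda_m$ has one.*

*Proof.* By (2.2),
$$\langle Ma-Mx,x\rangle\le\langle Ma-Mx,a\rangle-\tfrac12\|Ma-Mx\|^2\le\tfrac12\|a\|^2.$$
This proves the first assertion, and Baire's theorem gives the "only if" part of the second.

If $v+D_\delta\subset\Lambda_m$ with $\delta>0$, then
$$\delta\|x\|\le m+\langle Mx-v,x\rangle\qquad\forall x\in H.\tag{2.5}$$
For $\varepsilon>0$, the fixed point $x$ of the contraction $(T+v)/(1+\varepsilon)$ satisfies $Mx-v=-\varepsilon x$. Hence $\|x\|\le m/\delta$. By Lemma 2.3, $T+v$ has a fixed point. Thus $\operatorname{int}\Lambda_m\subset\operatorname{ran}M$. □

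Taking $a=p\in Fix(T)$, we obtain
$$\langle Mx,x\rangle\ge-\tfrac12\|p\|^2\qquad\forall x\in H.\tag{2.6}$$

**Lemma 2.8.** *Suppose that $Fix(T)\ne\emptyset$ and that $\operatorname{ran}M$ has empty interior. Let $e$ be a unit vector orthogonal to $\operatorname{ran}M$ if one exists, and let $e=0$ otherwise. Given $\rho\ge0$, $\delta>0$ and a compact set $C\subset\{v:\langle v,e\rangle\le0\}$, there is a unit vector $w$ such that*
$$\langle v,w\rangle\le\delta\qquad\forall v\in M(D_\rho)\cup C.$$
*If $e\neq0$, one can take $w=e$.*

*Proof.* Only the case $e=0$ needs proof. Then $\operatorname{ran}M$ spans a dense subspace. Choose $v_1,\dots,v_k\in\operatorname{ran}M$ and $c>0$ such that every point of $C$ is within $\delta/2$ of
$$\Pi=\Big\{\sum t_iv_i:|t_i|\le c\Big\}.$$
Choose $m$ so that $\Lambda_m$ contains $0$, $M(D_\rho)$ and all the $v_i$. The closed convex set
$$\Sigma=(1+2ck)\Lambda_m-c\sum v_i$$
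contains $\Pi$ and $M(D_\rho)$, and it has empty interior by Lemma 2.7. Take $v_0\notin\Sigma$ with $\|v_0\|<\delta/2$. Separation gives a unit vector $w$ with $\langle v,w\rangle\le\langle v_0,w\rangle<\delta/2$ for all $v\in\Sigma$. This $w$ has the required property. □

## 3. Main results

We keep the remaining hypotheses of [9]. The mapping $f$ is an $\alpha$-contraction. The operator $A$ is bounded, linear and self-adjoint, with $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$. We assume $\gamma>0$ and $\gamma\alpha<\bar\gamma$. The coefficients $\alpha_n,\beta_n\in\,]0,1[$ and $r_n>0$ satisfy:

(A1) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(B1) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(R1) $\liminf r_n>0$;

(R2) $r_{n+1}-r_n\to0$.

Theorem 3.3 of [9] states that, if $F=Fix(T)\cap EP(G)\ne\emptyset$, then for every $x_0$ the sequences $(x_n)$ and $(u_n)$ converge strongly to the unique $z\in F$ such that
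$$\langle(A-\gamma f)z,x-z\rangle\ge0\qquad\forall x\in F.\tag{3.1}$$

We first record what the arguments of [9] give without a common solution.

**Lemma 3.1.**

(i) *If $(r_n)$ and $(x_n)$ are bounded, every cluster point of $(r_n)$ lies in $R(T,G)$.*

(ii) *Let $r_n\equiv r$. If $r\in R(T,G)$, then $(x_n)$ converges strongly to the solution $z_r$ of (3.1) with $F=Fix(TS_r)$, and $u_n\to S_rz_r$. Otherwise $(x_n)$ is unbounded.*

(iii) *$R(T,G)$ is an $F_\sigma$ set.*

*Proof.* (i) By (2.1), $(u_n)$ is bounded, and hence so is $(y_n)$. We have $x_{n+1}=\beta_nx_n+(1-\beta_n)z_n$, where
$$z_n=Tu_n+\frac{\alpha_n}{1-\beta_n}\big(\gamma f(x_n)-Ay_n\big)=Tu_n+o(1).$$
By (2.1), (R1) and (R2), $\|z_{n+1}-z_n\|\le\|x_{n+1}-x_n\|+o(1)$. Lemma 2.2 yields $x_n-Tu_n\to0$. If $r_{n_k}\to r$, then $x_{n_k}-TS_rx_{n_k}\to0$ by (2.1), and Lemma 2.3 applies.

(ii) If $r\in R(T,G)$, apply the theorem just quoted to $TS_r$ and the zero bifunction. Otherwise use (i).

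(iii) By (2.1) and Lemma 2.3, with the weak cluster point of a sequence in $D_j$ as the fixed point (demiclosedness, [13]), each set $\{r\in[1/j,j]:Fix(TS_r)\cap D_j\ne\emptyset\}$ is closed. Their union is $R(T,G)$. □

For a mapping $T$ with a fixed point, we now study the family
$$\mathcal F(T)=\{R(T,G): G\text{ is a bifunction with }EP(G)\neq\emptyset\}.$$
A common solution gives $R(T,G)=\,]0,\infty[$. So this set always belongs to $\mathcal F(T)$, and it is the only member when $T=I$. Moving the origin of $H$ changes neither $R(T,G)$ nor $\operatorname{ran}M$.

**Lemma 3.2.** *Suppose that $Fix(T)$, $EP(G)$ and the interior of $\operatorname{ran}M$ are nonempty, and that $R(T,G)\neq\,]0,\infty[$. Then there is $e\ne0$ such that*
$$\langle Mx,e\rangle\le0,\qquad\langle b,e\rangle\le0\qquad\forall x\in H,\ b\in Bx.$$

*Proof.* We may assume $0\in EP(G)$. Fix $p\in Fix(T)$ and $r\notin R(T,G)$. For $\varepsilon_k=1/k$, the contraction $u\mapsto S_{r/(1+\varepsilon_k)}\big(Tu/(1+\varepsilon_k)\big)$ has a fixed point $a_k$. It satisfies
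$$Ma_k+rb_k+\varepsilon_ka_k=0\quad\text{for some } b_k\in Ba_k.$$
Equivalently, $a_k=S_r(Ta_k-\varepsilon_ka_k)$. A bounded subsequence would produce a fixed point of $S_rT$ by Lemma 2.3. Therefore $\|a_k\|\to\infty$.

Since $0\in B0$, we have $\langle b_k,a_k\rangle\ge0$. By (2.6),
$$0\le r\langle b_k,a_k\rangle+\varepsilon_k\|a_k\|^2=-\langle Ma_k,a_k\rangle\le\tfrac12\|p\|^2.$$
Also $\frac12\|Ma_k\|^2\le\langle Ma_k,a_k-p\rangle\le\|p\|\,\|Ma_k\|$. Thus $Ma_k$, $b_k$, $\langle Ma_k,a_k\rangle$ and $\langle b_k,a_k\rangle$ are bounded.

By monotonicity, $\langle Mx,a_k-x\rangle$ and $\langle b,a_k-x\rangle$ are bounded above for fixed $x$ and $b\in Bx$. Hence every weak cluster point $e$ of $a_k/\|a_k\|$ satisfies the required inequalities.

Finally, (2.5) holds for some $v,\delta,m$ by Lemma 2.7. It gives $\delta\|a_k\|\le m-\langle v,a_k\rangle$. So $\langle v,e\rangle\le-\delta$, and $e\ne0$. □

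**Theorem 3.3.** *Let $T\neq I$ be nonexpansive with $Fix(T)\ne\emptyset$. If $\operatorname{ran}(I-T)$ has empty interior, then $\mathcal F(T)$ consists of all $F_\sigma$ subsets of $]0,\infty[$.*

*Proof.* By Lemma 3.1, it suffices to realize a given $F_\sigma$ set $E$. Place the origin so that $M0\ne0$. Fix $p\in Fix(T)$, and let $e$ be as in Lemma 2.8. Note that $\dim H\ge2$, because on the real line $\operatorname{ran}M$ would be a nondegenerate interval.

We build the graph of $B$ in stages. Call a compact set $\Gamma\subset H\times H$ *admissible* if:

- $(0,0)\in\Gamma$;
- $\|b\|<1$ and $\langle b,e\rangle\le0$ for all $(u,b)\in\Gamma$;
- for some $\varepsilon>0$ and all $(u,b),(u',b')\in\Gamma$,
$$\langle b-b',u-u'\rangle\ge\varepsilon\big(\|u-u'\|^2+\|b-b'\|^2\big).\tag{3.2}$$

For such a set and an integer $j\ge0$, define
$$Z(\Gamma)=\{r>0: Mu+rb=0\text{ for some }(u,b)\in\Gamma\},$$
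$$X_j(\Gamma)=\Big\{r>0:\ \sup_{u\in D_j}\big\langle c+\tfrac1rMu,\,y-u\big\rangle<0\text{ for some }(y,c)\in\Gamma\Big\}.$$
Let $B$ be any monotone extension of $\Gamma$. Then $M+rB$ has a zero if $r\in Z(\Gamma)$, and it has no zero in $D_j$ if $r\in X_j(\Gamma)$. The sets $X_j(\Gamma)$ are open, decrease with $j$, and increase with $\Gamma$.

Each point of $\Gamma$ contributes at most one number to $Z(\Gamma)$. Indeed, two numbers would force $b=0=Mu$. But $b=0$ implies $u=0$ by (3.2), and $M0\neq0$.

**Step 1: creating zeros.** *If $\Gamma$ is admissible and $N\subset\,]0,\infty[$ is compact, there is a continuous family $(u_r,b_r)_{r\in N}$ with $Mu_r+rb_r=0$ whose union $\Gamma'$ with $\Gamma$ is admissible. In particular, $Z(\Gamma')=Z(\Gamma)\cup N$.*

For $0<\tau<\min\{\varepsilon,1\}$ consider the linear bijection $L(u,b)=(u-\tau b,\,b-\tau u)$. We have
$$\langle u-\tau b,b-\tau u\rangle=(1+\tau^2)\langle u,b\rangle-\tau(\|u\|^2+\|b\|^2).$$
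So a set has monotone image under $L$ exactly when it satisfies (3.2) with the constant $\tau'=\tau/(1+\tau^2)$. In particular, $L\Gamma$ is monotone.

Fix $\rho$ with $\max_\Gamma\|b\|<\rho<1$. For small $\tau$ we have $L\Gamma\subset H\times D_\rho$. Let $\Delta\subset H\times D_\rho$ be a maximal monotone extension of $L\Gamma$, and put $B'=L^{-1}\Delta$. Then $B'$ contains $\Gamma$ and satisfies (3.2) with constant $\tau'$. It is maximal by Lemma 2.4, since $L$ multiplies $u+b$ by $1-\tau$.

By strong monotonicity, $(I+rB')^{-1}T$ is a contraction. Let $u_r$ be its fixed point, and put $b_r=-Mu_r/r\in B'u_r$. Monotonicity of $M$ gives
$$\tau'\|u_r-u_s\|^2\le\langle b_r-b_s,u_r-u_s\rangle\le\Big(\frac1s-\frac1r\Big)\langle Mu_s,u_r-u_s\rangle,$$
so the family is continuous. Clearly $\langle b_r,e\rangle=0$.

By (2.6), $\frac\tau2\|u_r\|^2\le\langle b_r,u_r\rangle\le\|p\|^2/(2r)$. Consequently
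$$\|b_r\|\le\rho+\tau\|u_r\|\le\rho+\sqrt{\tau/r}\,\|p\|<1\qquad(r\in N)$$
if $\tau$ is small enough. This proves Step 1.

**Step 2: expelling zeros from a ball.** *If $\Gamma$ is admissible, $j\ge0$, and $N\subset\,]0,\infty[\,\setminus Z(\Gamma)$ is compact, there is an admissible $\Gamma'\supset\Gamma$ with $Z(\Gamma')=Z(\Gamma)$ and $N\subset X_j(\Gamma')$.*

Take the family $(u_r,b_r)_{r\in N}$ of Step 1, without adding it to $\Gamma$. It is compact and disjoint from $\Gamma$. By (3.2) for the union, there is $\eta>0$ such that
$$\langle b_s-b,u_s-u\rangle\ge3\eta\qquad(s\in N,\ (u,b)\in\Gamma).\tag{3.3}$$
For $r,s\in N$ and $u\in D_j$, monotonicity of $M$ gives
$$\big\langle b_s+\tfrac1rMu,u_s-u\big\rangle\le\Big(\frac1r-\frac1s\Big)\langle Mu,u_s-u\rangle\le\text{const}\cdot|r-s|.$$
Hence there is a finite $N_0\subset N$ such that each $r\in N$ has some $s\in N_0$ with
$$\big\langle b_s+\tfrac1rMu,u_s-u\big\rangle\le\eta\qquad\forall u\in D_j.\tag{3.4}$$

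Let $C$ consist of the second components of the points of $\Gamma$ and the vectors $\pm b_s$, $s\in N_0$. For $\delta>0$, Lemma 2.8 gives a unit vector $w$, equal to $e$ if $e\ne0$, with $\langle\cdot,w\rangle\le\delta^2$ on $M(D_j)\cup C$. Put
$$y_s=u_s+w/\delta,\qquad c_s=b_s-2\eta\delta w\qquad(s\in N_0).$$
For every $(u,b)\in H\times H$,
$$\langle c_s-b,y_s-u\rangle=\langle b_s-b,u_s-u\rangle-2\eta+\frac1\delta\langle b_s-b,w\rangle-2\eta\delta\langle w,u_s-u\rangle.\tag{3.5}$$
We use this identity in two ways.

- For $(u,b)\in\Gamma$, the third term on the right is at least $-2\delta$. By (3.3), the expression is at least $\eta-O(\delta)$.
- For $u\in D_j$ and $b=-Mu/r$, with $r,s$ as in (3.4), the third term is at most $\delta(1+1/r)$. The expression is at most $-\eta+O(\delta)$.

Both estimates are uniform. Fix $\delta$ so small that they give the bounds $\eta/2$ and $-\eta/2$, respectively, and that all $\|c_s\|<1$. For distinct $s,s'\in N_0$ we also have
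$$\langle c_s-c_{s'},y_s-y_{s'}\rangle=\langle b_s-b_{s'},u_s-u_{s'}\rangle>0.$$

If $e\ne0$, then $\langle c_s,e\rangle<0=\langle My_s,e\rangle$. If $e=0$, perturb each $c_s$ so that it lies outside $\mathbb R\,My_s$. A sufficiently small perturbation keeps $\|c_s\|<1$ and keeps all the above inner products bounded away from zero, with the same signs. In both cases $My_s+rc_s\ne0$ for every $r>0$.

Let $\Gamma'=\Gamma\cup\{(y_s,c_s):s\in N_0\}$. This set is compact. The left side of (3.2) has a positive lower bound on pairs of distinct points of which at least one is new. So $\Gamma'$ is admissible. By construction, $Z(\Gamma')=Z(\Gamma)$ and $N\subset X_j(\Gamma')$.

**Step 3: the induction.** Write $E=\bigcup_jE_j$ with compact sets $\emptyset=E_0\subset E_1\subset\cdots$. Write each open set $]0,\infty[\,\setminus E_j$ as a union of compact sets $N_{j,m}$, $m\in\mathbb N$. Starting from $\Gamma=\{(0,0)\}$, we treat the pairs $(j,m)$ one at a time, maintaining
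$$Z(\Gamma)\setminus E_i\subset X_i(\Gamma)\qquad\forall i\ge0.\tag{3.6}$$
This holds initially, because $Z(\Gamma)=\emptyset$.

Consider a pair $(j,m)$. The set $N_{j,m}\setminus X_j(\Gamma)$ is compact, and it misses $Z(\Gamma)$ by (3.6). Using Step 2, enlarge $\Gamma$ so that $N_{j,m}\subset X_j(\Gamma)$, without changing $Z(\Gamma)$. Then use Step 1 to add $N_{j,m}\cap E_{j+1}$ to $Z(\Gamma)$. If a newly added $r$ lies outside $E_i$, then $i\le j$, so $r\in X_j(\Gamma)\subset X_i(\Gamma)$. Thus (3.6) persists.

The union of the resulting increasing sequence is a monotone subset of $H\times D_1$ containing $(0,0)$. By Lemma 2.5, it lies in the operator $B$ of a bifunction $G$, and $0\in EP(G)$.

If $r\in E$, then $r\in N_{j,m}\cap E_{j+1}$ for some $(j,m)$, so $M+rB$ has a zero. If $r\notin E$, then for every $j$ the number $r$ lies in some $N_{j,m}$. So $M+rB$ has no zero in any ball $D_j$. By (2.3), $R(T,G)=E$. □

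We say that a nonempty closed convex set $K$ has **property (P)** if, whenever $K$ contains a half-line with direction $e\ne0$, it meets $q+\mathbb R_+e$ for every $q\in H$. Bounded sets have this property trivially.

**Theorem 3.4.** *Let $T\ne I$ be nonexpansive with $Fix(T)\ne\emptyset$. The following are equivalent.*

(a) *For every bifunction $G$ with $EP(G)\ne\emptyset$, scheme (1.1) converges strongly for every constant parameter $r>0$.*

(b) *For every such $G$, it converges strongly for at least one constant parameter $r>0$.*

(c) *$\operatorname{ran}(I-T)$ has an interior point and $Fix(T)$ has property* (P).

*Proof.* By Lemma 3.1, (a) says that $\mathcal F(T)=\{]0,\infty[\}$, and (b) says that $\emptyset\notin\mathcal F(T)$. So (a) implies (b).

Assume (b). By Theorem 3.3, $\operatorname{ran}M$ has an interior point. Suppose that (P) fails for a unit vector $e$ and a point $q$. Put
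$$g(x)=\|x-q\|-\langle x-q,e\rangle.$$
Then $EP(G_g)=q+\mathbb R_+e$, which misses $Fix(T)$. By (b), $Mu+rb=0$ for some $r>0$, $u\in H$ and $b\in\partial g(u)$. Lemma 2.6 gives $\langle Mu,e\rangle\le0$, so $\langle b,e\rangle\ge0$. Since $\|b+e\|\le1$, this forces $b=0$. Then $u\in Fix(T)\cap EP(G_g)$, a contradiction.

Assume (c), and suppose that $R(T,G)\ne\,]0,\infty[$ for some $G$ with an equilibrium point $q$. Take $e$ from Lemma 3.2. Apply Lemma 2.6 to $T$ and to $S_1$, noting that $x-S_1x\in BS_1x$. It shows that $Fix(T)$ contains a half-line with direction $e$, and that $q+\mathbb R_+e\subset EP(G)$. By (P) there is a common solution. Hence $R(T,G)=\,]0,\infty[$, a contradiction. □

**Corollary 3.5.** *Let $T\ne I$ be nonexpansive with $Fix(T)\neq\emptyset$, and suppose that $T$ is affine or $Fix(T)$ is bounded. Then either $\mathcal F(T)=\{]0,\infty[\}$, or $\mathcal F(T)$ consists of all $F_\sigma$ subsets of $]0,\infty[$. For affine $T$, the first case occurs exactly when $I-T$ is surjective.*

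*Proof.* For bounded $Fix(T)$, combine Theorems 3.3 and 3.4. If $T$ is affine, $\operatorname{ran}M$ is a linear subspace, so it has an interior point only if it equals $H$. In that case $Fix(T)$ contains no half-line, by Lemma 2.6, and the same two theorems apply. □

By a *face* of $K$ we mean the set on which a nonzero continuous linear functional attains its maximum over $K$.

**Theorem 3.6.** *Let $K\ne H$ be nonempty, closed and convex.*

(i) *If $\operatorname{ran}(I-P_K)$ has empty interior, or $K$ has an unbounded face, then $\mathcal F(P_K)$ consists of all $F_\sigma$ subsets of $]0,\infty[$.*

(ii) *Otherwise, $\mathcal F(P_K)=\{]0,\infty[\}$ if $K$ has property* (P)*, and $\mathcal F(P_K)=\{\emptyset,\,]0,\infty[\}$ if it does not.*

*Proof.* (i) By Theorem 3.3, only the case of an unbounded face $K_0$ remains. After a translation, there is a unit vector $\nu$ with $\langle\nu,\cdot\rangle\le0$ on $K$ and $K_0=K\cap\nu^\perp$. By the uniform boundedness principle, some $\ell\in H$ satisfies $\sup_{K_0}\langle\ell,\cdot\rangle=\infty$.

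Given an $F_\sigma$ set $E$, write
$$E'=\{r/(1+r):r\in E\}\cup\{1\}=\bigcup_{j\ge1}E_j,$$
with increasing nonempty compact sets $E_j$. Put $d_j(\tau)=\min\{1/j,\operatorname{dist}(\tau,E_j)\}$ and
$$\theta(s,t)=\tfrac12\sup_{j\ge1,\ \tau\in\mathbb R}\Big[\Big(1-\frac sj\Big)d_j(\tau)^2-(t-\tau)^2\Big].$$
This function is finite on $\mathbb R^2$. Taking $\tau=t$ and $j>s$ shows that $\theta\ge0$, with strict inequality when $t\notin E'$.

If $s\ge m$ for an integer $m\ge1$, the terms with $j\le m$ are nonpositive. Hence $\theta(s,t)\le1/(2m^2)$. If in addition $t\in E_m$, then $d_j(\tau)\le|t-\tau|$ for $j\ge m$, and $\theta(s,t)=0$.

The function $\frac12(1-t)^2+\theta(s,t)$ is a supremum of affine functions. Therefore
$$g(x)=\tfrac12(1-t)^2+\theta(s,t),\qquad s=\langle\ell,x\rangle,\quad t=\langle\nu,x\rangle,$$
is continuous and convex. It attains its minimum $0$ at the points of $K_0+\nu$ with large $s$. Moreover,
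$$\tfrac12\operatorname{dist}(x,K)^2+rg(x)\ge\Big[\tfrac12\max\{t,0\}^2+\tfrac r2(1-t)^2\Big]+r\theta(s,t),$$
with equality on $K_0+\mathbb R_+\nu$.

The bracket has the unique minimizer $t_r=r/(1+r)$, and $s$ is unbounded above on $K_0+t_r\nu$. So the infimum of the left side equals the minimum of the bracket. It is attained exactly when $t_r\in E'$. By (2.4), $R(P_K,G_g)=E$.

(ii) By Theorem 3.4, it suffices to exclude a nonempty proper subset $R(P_K,G)$ of $]0,\infty[$. Suppose that one occurs. Take $e$ from Lemma 3.2, and let $Mu+rb=0$ with $r>0$ and $b\in Bu$. Then $\langle Mu,e\rangle=0$. Also $Mu\ne0$, because there is no common solution. By Lemma 2.6, the face of $K$ defined by $Mu=u-P_Ku$ contains $P_Ku+\mathbb R_+e$. This face is unbounded, a contradiction. □

In the plane, the three possibilities are illustrated by the epigraph of $s^2$, the epigraph of $e^s$, and a quadrant. In infinite dimensions, arbitrary $F_\sigma$ sets occur even when $T$ is linear and every $S_r$ is affine.

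**Theorem 3.7.** *Let $V\subset H$ be a closed subspace of infinite dimension and infinite codimension, and let $E\subset\,]0,\infty[$ be an $F_\sigma$ set. There are $q\in H$ and a bounded self-adjoint operator $Q\ge0$ such that $g(x)=\frac12\langle Q(x-q),x-q\rangle$ satisfies $R(P_V,G_g)=E$.*

*Proof.* Define a bounded operator $J:L^2(0,2)\to L^2(1,2)$ by
$$(J\xi)(t)=\int_0^2\frac{t\,\xi(\sigma)}{(\sigma+t)^2}\,d\sigma.$$
It is injective. Indeed, if $J\xi=0$, the integral vanishes for all $t>0$ by analyticity, and expansion at infinity shows that every moment of $\xi$ is zero. For $0<s<2$ we have $J\mathbf 1_{]0,s[}=k_s$, where $k_s(t)=s/(s+t)$. The same moment argument shows that the functions $k_s$ with $1<s<2$ span a dense subspace of $L^2(1,2)$.

Write $E'=\{1/(1+r):r\in E\}\cup[1,2]=\bigcup_jE_j$, with increasing compact sets $E_j$. For each $j$, choose countably many smooth functions $\varphi_{j,i}$, compactly supported in $]0,2[\,\setminus E_j$, whose squares sum to $1$ on that open set. For $0<s<2$, the sum $\sum_{j,i}\varphi_{j,i}(s)^2$ is finite exactly when $s\in E'$.

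Let $Y$ be the space of those $\xi\in L^2(0,2)$ for which
$$\|\xi\|_Y^2=\|\xi\|^2+\sum_{j,i}\langle\xi,\varphi_{j,i}'\rangle^2<\infty.$$
It is isometric to a closed subspace of $L^2(0,2)\oplus\ell^2$, so it is a separable Hilbert space. Since $\langle\mathbf 1_{]0,s[},\varphi'_{j,i}\rangle=\varphi_{j,i}(s)$ and $J$ is injective,
$$k_s\in JY\iff s\in E'\qquad(0<s<2).\tag{3.7}$$
In particular, $JY$ is dense in $L^2(1,2)$.

Identify $Y$ with a closed subspace of $V$, and $L^2(1,2)$ with a closed subspace of $V^\perp$. Denote the orthogonal projections of $x\in H$ onto them by $\xi$ and $w$. With $q(t)=1/(1+t)$, put
$$g(x)=\frac12\int_1^2\frac{t}{1+t}\,(q-w)^2\,dt+\frac12\|q-w-J\xi\|^2.$$
This function has the required form, and
$$\tfrac12\operatorname{dist}(x,V)^2+rg(x)\ge\frac12\int_1^2\Big[w^2+\frac{rt}{1+t}(q-w)^2\Big]dt+\frac r2\|q-w-J\xi\|^2,$$
with equality on $Y\oplus L^2(1,2)$.

The integral is minimized exactly when $q-w=k_s$ with $s=1/(1+r)$. For this $w$, the last term has infimum $0$, because $JY$ is dense. So a minimizer exists exactly when $k_s\in JY$. Now use (3.7) and (2.4). □

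We end with a converse of the theorem of [9].

**Theorem 3.8.** *Fix $T$, $G$, $A$, $f$, $\gamma$, $(\alpha_n)$, $(\beta_n)$ and $x_0$. If $(u_n)$ converges weakly for every bounded sequence $(r_n)$ satisfying* (R1) *and* (R2)*, then $Fix(T)\cap EP(G)\ne\emptyset$.*

*Proof.* Take $r_n\equiv r$. Since $(u_n)$ is bounded, for large $n$ we have
$$\|x_{n+1}\|\le(\beta_n+\gamma\alpha\alpha_n)\|x_n\|+\text{const}.$$
So $(x_n)$ is bounded, by (A1) and (B1). Lemma 3.1 gives $r\in R(T,G)$ and $u_n\to w_r:=S_rz_r$. This limit is the same for every starting point and starting index.

Suppose that $w_a\ne w_b$ for some $a,b>0$. Let $(r_n)$ travel back and forth between $a$ and $b$, making the $k$-th trip in $k$ equal steps. After that trip, keep it constant until $u_n$ is within $1/k$ of the corresponding limit. This bounded sequence satisfies (R1) and (R2), but $(u_n)$ has two different strong cluster points. Hence $w_r=w$ does not depend on $r$.

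It follows that $-Mw/r\in Bw$ for every $r>0$. Testing with $y=Tw$ gives
$$\|w-Tw\|^2\le r\,G(w,Tw)\qquad\forall r>0.$$
Thus $Tw=w$, and then $0\in Bw$. □

**Remark 3.9.** Theorem 3.8 depends on $G$ being defined on all of $H\times H$, as it is in [9]. The zero bifunction on a nonempty bounded closed convex set $C$ has resolvent $P_C$ for every $r$. Since $TP_C$ has a fixed point, the corresponding scheme converges whether or not $Fix(T)$ meets $C$.

**Remark 3.10.** By Corollary 3.5, even for the projection of the plane onto a line there is a solvable equilibrium problem for which (1.1) converges for rational $r$ and is unbounded for irrational $r$. The opposite behaviour is impossible for any data, because the positive irrationals do not form an $F_\sigma$ set.

One case is not fully classified here: $T$ is not a projection, $\operatorname{ran}(I-T)$ has an interior point, and $Fix(T)$ fails (P). In that case we have shown that $\mathcal F(T)$ contains $\emptyset$ and $]0,\infty[$, but we have not determined its other members.
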